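# Regularization with Metric Double Integrals without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciak, Melching and Scherzer proved existence, stability and convergence for regularization with metric double integrals, assuming that the sublevel sets of the functional are weakly precompact in a Sobolev or $BV$ space. We replace this assumption by boundedness in $L^p$. The main case is an integrable kernel of size $|x-y|^{-\beta}$, $0<\beta<N$, which provides no compactness. For every closed target set, convex or not, minimizers exist and are strongly stable if the forward operator is local, or if its nonlocal part has Gelfand numbers $O(n^{-\gamma})$ with $\theta\gamma>1-\beta/N$. Here $\theta=\min\{q,2\}$ for linear operators with an $L^q$ fidelity, and $\theta=1$ for Lipschitz nonlinearities. Existence can fail at equality. For the Radon transform with quadratic fidelity the exact condition is $\beta>1$. We also prove convergence results for vanishing noise.

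## 1. Introduction

Many imaging tasks ask for a function on a domain $\Omega\subseteq\mathbb R^N$ whose values are confined to a closed, non-convex set $K\subseteq\mathbb R^M$. Examples are

* *phase and hue images*, where $K=\mathbb S^1$,
* *direction and orientation fields*, where $K=\mathbb S^2$ or $K=SO(3)$,
* *label images*, where $K$ is finite.

The unknown solves an equation $F(w)=v^0$, and only an approximation $v$ of $v^0$ is measured. Ciak, Melching and Scherzer [4] proposed to minimize

$$
\mathcal F^v_\alpha(w)=\int_\Sigma d'\big(F(w)(x),v(x)\big)^q\,dx+\alpha\int_{\Omega\times\Omega}\frac{d(w(x),w(y))^p}{|x-y|^{k+ps}}\,\rho^l(x-y)\,d(x,y). \tag{1.1}
$$

Here $d$ and $d'$ are metrics, $\rho$ is a mollifier which is switched on or off by $l\in\{0,1\}$, and $0\le k\le N$, $0<s\le1$. The choice $k=0$, $s=l=1$ gives the functionals of Bourgain, Brézis and Mironescu [3], which were applied to scalar variational problems in [1]. We write $\beta:=k+ps$.

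### Regularization with non-integrable kernels

The main results of [4] are its Theorems 3.6, 4.1 and 4.3. They give existence of minimizers, weak stability and weak convergence, provided that the sublevel sets of (1.1) are weakly precompact in $W^{s,p}$, or weakly* in $BV$. This hypothesis is verified there for $k=N$, $s<1$, $p>1$. The later applications to vector tomography [13] and diffusion tensors [9] use the same parameters. For $k<N$ and the usual target manifolds, the hypothesis fails for every operator allowed in [4] (Proposition 5.4).

A non-integrable kernel still gives compactness in Lebesgue spaces, see Jarohs and Weth [10]. On this basis Di Fratta, Giorgio and Lombardini [5, Theorem 2.4] proved existence for compact targets and continuous perturbations of double integrals of quadratic growth. For (1.1) this approach requires $\beta\ge N$.

### Regularization with integrable kernels

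For $\beta<N$ a bound on the double integral does not prevent oscillations. This range contains the functionals of [3] whenever $p<N$. General existence theorems for integrable kernels rest on convexity conditions [2, 6, 8], which a non-convex constraint violates. Without convexity one passes to Young measures [16] and obtains measure-valued minimizers, as Rogers [17] did for sphere-valued fields. Integrable kernels are also admitted in [5, Theorem 2.12], in a regime where all minimizers are constant.

The closest precedent for our method is due to Esedoğlu and Otto [7]. For finitely many phases and a linear perturbation, they show that relaxing their nonlocal partition energy creates no new minimizers, because mixed phases admit a negative second variation. We use this idea for arbitrary metric targets. The new difficulty is that a nonlocal fidelity term has a second variation of its own, which can favor mixing.

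### Contents and contributions

1. Minimizers exist, and every minimizing sequence has a strongly convergent subsequence (Theorem 3.7). Strong stability follows (Theorem 4.1). For denoising and inpainting this holds for all parameters in (1.1) and all closed targets.
2. For $\beta<N$ the nonlocal part of $F$ has to be smoothing enough, and we determine the exact exponent (Theorem 5.1, Corollary 5.2).
3. For vanishing noise, the minimizers converge along subsequences to a generalized solution of least energy. It is a function in the main applications (Theorem 4.3), but not always (Example 5.3). On convex domains, shrinking the mollifier gives convergence to a function for every admissible operator (Theorem 4.4).

For $k=N$ these results contain those of [4], with norm convergence in $W^{s,p}$ in place of weak convergence. The case $\beta\ge N$ needs only standard arguments, and the substance of the paper is the case $\beta<N$.

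## 2. Setting

**Assumption 2.1.** The following holds throughout.

* $p,q\in[1,\infty)$, $s\in(0,1]$, $k\in[0,N]$, $l\in\{0,1\}$ and $\beta=k+ps$.
* $\Omega\subseteq\mathbb R^N$ is nonempty, open and bounded. $\Sigma\subseteq\mathbb R^N$ is measurable with $0<|\Sigma|<\infty$.
* $K\subseteq\mathbb R^M$ and $K'\subseteq\mathbb R^{M'}$ are nonempty and closed. Their metrics $d$ and $d'$ dominate the Euclidean distance and induce the Euclidean topology.
* $\rho\in C_c^\infty(\mathbb R^N)$ is radial and non-negative with $\rho(0)>0$, and $\rho^0:=1$.

We put $J(z):=|z|^{-\beta}\rho^l(z)$ and $J(0):=0$. We fix $\tau>0$ and $\eta\in(0,1]$ such that

$$J(z)\ge\tau|z|^{-\beta}\ge\tau\qquad\text{for }0<|z|\le\eta. \tag{2.1}$$

We also fix $a_0\in K$. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 2.2.** The regularizer and the set of admissible functions are

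$$\mathcal R(w):=\int_{\Omega\times\Omega}J(x-y)\,d(w(x),w(y))^p\,d(x,y),\qquad X:=\{w\in L^p(\Omega,K):\mathcal R(w)<\infty\}.$$

For measurable $u,v:\Sigma\to K'$ let $[\![u,v]\!]:=\|d'(u,v)\|_{L^q(\Sigma)}$. For an operator $F$ from $X$ into such functions let

$$\mathcal D^v(w):=[\![F(w),v]\!]^q,\qquad \mathcal F^v_\alpha:=\mathcal D^v+\alpha\mathcal R\quad(\alpha>0).$$

We say that $w_n\to w$ *strongly in $X$* if $\mathcal R(w_n)\to\mathcal R(w)$ and

$$\int_\Omega d(w_n,w)^p\,dx+\int_{\Omega\times\Omega}J(x-y)\,|(w_n-w)(x)-(w_n-w)(y)|^p\,d(x,y)\to0. \tag{2.2}$$

If $k=N$ and $s<1$, then (2.1) shows that $X\subseteq W^{s,p}(\Omega,\mathbb R^M)$ and that (2.2) implies convergence in the norm of this space.

We measure the smoothing of a linear operator $A$ by its *Gelfand numbers*

$$c_n(A):=\inf_V\,\sup\{\|Ag\|:g\in V,\ \|g\|_\infty\le1\},$$

where $V$ runs through the subspaces of $L^\infty(\Omega,\mathbb R^M)$ of codimension less than $n$. If $A$ is a compact operator from $L^2$ into a Hilbert space, with singular values $s_n(A)$, then $c_n(A)\le|\Omega|^{1/2}s_n(A)$.

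**Assumption 2.3.** There is a measurable $v^0:\Sigma\to K'$ such that $\mathcal F^{v^0}_1\not\equiv\infty$ and the sublevel sets of $\mathcal F_1^{v^0}$ are bounded in $L^p(\Omega,\mathbb R^M)$. All data $v$ satisfy $[\![v,v^0]\!]<\infty$. Moreover, one of the following cases holds.

**(C)** $\beta\ge N$. If $w_n,w\in X$, $w_n\to w$ in measure and $\|w_n\|_p+\mathcal R(w_n)$ is bounded, then $F(w_n)\to F(w)$ in measure.

**(N)** $\beta<N$ and $F(w)(x)=f_{Aw}(x,w(x))$, where $w(x)$ is read as $a_0$ for $x\notin\Omega$, and:

* $A$ is a compact linear operator from $L^r(\Omega,\mathbb R^M)$ into a Banach space $Z$. Either $r=p>1$, or $K$ is bounded and $1<r<\infty$, or $r=p$ and $A=0$.
* Each $f_z:\Sigma\times K\to K'$, $z\in Z$, is a Carathéodory function. For every $R$ there is $L_R$ such that
$$\Big\|\sup_{a\in K}d'\big(f_z(\cdot,a),f_{\tilde z}(\cdot,a)\big)\Big\|_{L^q(\Sigma)}\le L_R\|z-\tilde z\|\qquad\text{for }\|z\|,\|\tilde z\|\le R. \tag{2.3}$$
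* With $\theta:=1$,
$$c_n(A)\le Cn^{-\gamma}\quad\text{for some }\gamma\text{ with}\quad\theta\gamma>1-\frac\beta N. \tag{2.4}$$

**(L)** As in (N), with $K'=\mathbb R^{M'}$, the Euclidean metric $d'$, $Z=L^q(\Sigma,\mathbb R^{M'})$ and $f_z(x,a)=z(x)$, so that $F=A$. Condition (2.4) is required only with $\theta:=\min\{q,2\}$.

By the triangle inequality, every $\mathcal F^v_\alpha$ is then finite somewhere and has sublevel sets bounded in $L^p$. This boundedness is automatic for compact $K$. Case (N) contains all pointwise Carathéodory operators, for which $A=0$. It also contains the operators $G(Aw)$ with $A$ as above and $G$ Lipschitz on bounded sets.

**Definition 2.4.** Let $\mathcal Y$ be the set of *Young measures*, that is, of measurable families $\nu=(\nu_x)_{x\in\Omega}$ of probability measures on $K$, with

$$\mathcal M(\nu):=\int_\Omega\int_K|a|^p\,d\nu_x(a)\,dx<\infty.$$

We identify a function $w$ with $(\delta_{w(x)})_x$ and write $\bar\nu(x):=\int_K a\,d\nu_x(a)$. We set

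$$\mathcal R(\nu):=\int_{\Omega\times\Omega}J(x-y)\int_{K\times K}d^p\,d(\nu_x\otimes\nu_y)\,d(x,y),\qquad \overline X:=\{\nu\in\mathcal Y:\mathcal R(\nu)<\infty\}.$$

In the cases (N) and (L) we put $\nu_x:=\delta_{a_0}$ for $x\notin\Omega$ and

$$\Psi(\nu,z):=\int_\Sigma\int_K d'\big(f_z(x,a),v(x)\big)^q\,d\nu_x(a)\,dx,\qquad\mathcal D^v(\nu):=\Psi(\nu,A\bar\nu).$$

In case (C) we will see that $\overline X=X$. Thus $\mathcal F^v_\alpha$ extends to $\overline X$ in all cases. Minkowski's inequality gives, for $\|z\|,\|\tilde z\|\le R$,

$$\Psi(\nu,z)^{1/q}\le\Psi(\nu,\tilde z)^{1/q}+L_R\|z-\tilde z\|,\qquad \mathcal D^v(\nu)^{1/q}\le\mathcal D^{\tilde v}(\nu)^{1/q}+[\![v,\tilde v]\!]. \tag{2.5}$$

Young measures converge *narrowly* if the measures $dx\otimes\nu_x$ converge against bounded continuous functions on $\Omega\times K$. We use three standard facts [19].

* **(Y1)** A sequence on which $\mathcal M$ is bounded has a subsequence converging narrowly in $\mathcal Y$.
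* **(Y2)** For a Carathéodory function $\psi\ge0$, the map $\nu\mapsto\int\!\!\int\psi(x,a)\,d\nu_x(a)\,dx$ is narrowly lower semicontinuous.
* **(Y3)** Functions converge narrowly to a function if and only if they converge to it in measure.

## 3. Existence

We minimize over $\overline X$ and show that the minimizers are functions. The first lemma describes the other elements of $\mathcal Y$.

**Lemma 3.1.** *Suppose that $\nu\in\mathcal Y$ is not a function. Then there are $t_0,r_0>0$, a set $S\subseteq\Omega$ of positive measure and bounded Borel sets $B_1,B_2\subseteq K$ such that*

$$\nu_x(B_i)\ge t_0\ \text{ for }x\in S,\qquad d\le r_0\ \text{ on }B_i\times B_i,\qquad d\ge2r_0\ \text{ on }B_1\times B_2 .$$

*Consequently*

$$\mathcal R(\nu)\ge t_0^2r_0^p\int_{\mathbb R^N}J(z)\,|S\cap(S+z)|\,dz, \tag{3.1}$$

*and $\overline X=X$ if $\beta\ge N$.*

*Proof.* Consider pairs of open $d$-balls of rational radius $r_0/2$ whose centers lie in a fixed countable dense set and are more than $3r_0$ apart. A probability measure which is not a Dirac mass has two points in its support, so it charges both balls of some such pair. There are countably many pairs. Hence one pair and one $t_0>0$ work on a set $S$ of positive measure.

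Restricting the integrals in $\mathcal R(\nu)$ to $S\times S$ and $B_1\times B_2$ gives (3.1). Since $|S\cap(S+z)|\to|S|$ as $z\to0$, the right-hand side is infinite for $\beta\ge N$ by (2.1). $\square$

**Lemma 3.2.** *Let Assumption 2.3 hold, and let $\mathcal M+\mathcal R$ be bounded on a sequence $(\nu^n)$ in $\overline X$. Then a subsequence converges narrowly to some $\nu\in\overline X$. Along it, $\mathcal G(\nu)\le\liminf\mathcal G(\nu^n)$ for $\mathcal G=\mathcal M,\mathcal R,\mathcal D^v$.*

*Proof.* The subsequence and the claim for $\mathcal M$ come from (Y1) and (Y2). The products of the measures $dx\otimes\nu^n_x$ with themselves converge narrowly on $(\Omega\times K)^2$. The function $J(x-y)d(a,b)^p$ is non-negative and lower semicontinuous. This proves the claim for $\mathcal R$, and so $\nu\in\overline X$.

In case (C), all $\nu^n$ and $\nu$ are functions. The claim for $\mathcal D^v$ follows from (Y3) and Fatou's lemma.

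In the other cases we first show $A\bar\nu^n\to A\bar\nu$. We may assume $A\ne0$. Then $(\bar\nu^n)$ is bounded in $L^r$ with $r>1$. As $p>1$ or $K$ is bounded, $\int_\Omega\int_{|a|>R}|a|\,d\nu^n_x\,dx\to0$ for $R\to\infty$, uniformly in $n$. Testing with truncations of $\varphi(x)a$, $\varphi\in C_c(\Omega)$, shows $\bar\nu^n\rightharpoonup\bar\nu$ in $L^r$. Compactness of $A$ gives $A\bar\nu^n\to A\bar\nu$. By (Y2) and (2.5),

$$\Psi(\nu,A\bar\nu)\le\liminf\Psi(\nu^n,A\bar\nu)\le\liminf\Psi(\nu^n,A\bar\nu^n).\qquad\square$$

**Lemma 3.3.** *If $w_n,w\in X$, $w_n\to w$ in measure and $\mathcal R(w_n)\to\mathcal R(w)$, then $w_n\to w$ strongly in $X$.*

*Proof.* By the subsequence principle we may assume convergence almost everywhere. By Scheffé's lemma, $h_n(x,y):=J(x-y)d(w_n(x),w_n(y))^p$ converges in $L^1(\Omega\times\Omega)$ to its pointwise limit $h$. The second integrand in (2.2) is at most $2^{p-1}(h_n+h)$, so its integral tends to zero by Vitali's theorem.

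Let $g_n:=d(w_n,a_0)$. Cover $\Omega$ by finitely many nonempty open sets $U\subseteq\Omega$ of diameter at most $\eta$. Convergence in measure provides $R$ such that, for every $n$ and $U$, we have $g_n\le R$ on at least half of $U$. Averaging the triangle inequality over this part of $U$ gives

$$g_n(x)^p\le2^{p-1}\Big(R^p+\frac2{\tau|U|}\int_Uh_n(x,y)\,dy\Big),\qquad x\in U. \tag{3.2}$$

So $(g_n^p)$ is uniformly integrable, and Vitali's theorem applies to the first integral in (2.2) as well. $\square$

The next lemma will let us compare the second variations of the two terms of (1.1). It uses only the diagonal of a matrix. This matters because, for a general metric, the second variation of $\mathcal R$ need not be semidefinite. The first half of the proof is a form of the logarithmic bound for semidefinite relaxation of Nemirovski, Roos and Terlaky [15].

**Lemma 3.4.** *Let $0<b<1$ and let $G$ be a real symmetric $m\times m$ matrix. Suppose that for each $n\le m$ there is a subspace $V_n\subseteq\mathbb R^m$ of codimension less than $n$ on which $\sigma^TG\sigma\le n^{-b}|\sigma|_\infty^2$. Then, with $\Lambda:=4\log(2m)$,*

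$$\min_iG_{ii}\le\frac{2\Lambda^2}{1-b}\,m^{-1-b}.$$

*Proof.* Fix $n$. Let $\mathcal C$ be the compact convex set of positive semidefinite matrices with trace one and range in $V_n$. For $Y\in\mathcal C$ let $g$ be a centered Gaussian vector with covariance $Y$, and put $y:=\max_iY_{ii}$. Since $\mathbb E\exp(g_i^2/(4y))\le\sqrt2$, Jensen's inequality gives

$$\mathbb E|g|_\infty^2\le4y\log(\sqrt2\,m)\le\Lambda y.$$

Almost surely $g\in V_n$, so

$$\operatorname{tr}(GY)=\mathbb E\,g^TGg\le\Lambda n^{-b}\max_iY_{ii}.$$

Apply the minimax theorem to $\operatorname{tr}(GY)-\Lambda n^{-b}\sum_i\omega_iY_{ii}$, with $Y\in\mathcal C$ and $\omega$ a probability vector. It yields a probability vector $\omega^{(n)}$ for which this expression is non-positive on all of $\mathcal C$. Taking $Y$ of rank one, we get

$$\sigma^TG\sigma\le\Lambda n^{-b}\sum_i\omega_i^{(n)}\sigma_i^2\qquad\text{for }\sigma\in V_n. \tag{3.3}$$

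Put $\omega_i:=\frac1m+\sum_{j\ge0,\,2^j\le m}\omega_i^{(2^j)}$ and $D:=\operatorname{diag}(\omega)$. Then $\sum_i\omega_i\le2+\log_2m\le\Lambda$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $D^{-1/2}GD^{-1/2}$. By (3.3) and the Courant–Fischer principle, $\lambda_{2^j}\le\Lambda2^{-jb}$. Hence $\lambda_n\le2\Lambda n^{-b}$ for all $n$, and

$$\sum_i\frac{G_{ii}}{\omega_i}=\sum_n\lambda_n\le\frac{2\Lambda}{1-b}\,m^{1-b}.$$

The Cauchy–Schwarz inequality gives $\sum_i1/\omega_i\ge m^2/\Lambda$, and the claim follows. $\square$

**Proposition 3.5.** *Let $\beta<N$ and $\nu\in\overline X\setminus X$. There are $e\in L^\infty(\Omega,\mathbb R^M)$ and a bounded quadratic form $Q$ on $L^\infty(\Omega)$ with the following properties.*

1. *For every $\sigma$ with $\|\sigma\|_\infty\le1$ there are $\nu^\pm\in\overline X$ such that*
$$\nu^++\nu^-=2\nu,\qquad\overline{\nu^\pm}=\bar\nu\pm\sigma e,\qquad\mathcal R(\nu^+)+\mathcal R(\nu^-)=2\mathcal R(\nu)-2Q(\sigma).$$
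2. *Let $b>1-\beta/N$ and $C_1>0$. Then there is no sequence of subspaces $V_n\subseteq L^\infty(\Omega)$ of codimension less than $n$ such that $Q(\sigma)\le C_1n^{-b}\|\sigma\|_\infty^2$ on $V_n$ for all $n$.*

*Proof.* 1. With the objects of Lemma 3.1, define signed measures

$$\mu_x:=t_0\Big(\frac{\chi_{B_1}}{\nu_x(B_1)}-\frac{\chi_{B_2}}{\nu_x(B_2)}\Big)\nu_x\quad(x\in S),\qquad\mu_x:=0\quad(x\notin S).$$

They satisfy $\mu_x(K)=0$ and $|\mu_x|\le\nu_x$. Their first moment $e(x):=\int a\,d\mu_x(a)$ is bounded. Put $\nu_x^\pm:=\nu_x\pm\sigma(x)\mu_x$ and

$$H(x,y):=-\int_{K\times K}d^p\,d(\mu_x\otimes\mu_y),\qquad Q(\sigma):=\int_{S\times S}J(x-y)H(x,y)\sigma(x)\sigma(y)\,d(x,y).$$

Then $0\le\nu^\pm\le2\nu$ and $|Q(\sigma)|\le\mathcal R(\nu)\|\sigma\|^2_\infty$. Expanding $\nu_x^\pm\otimes\nu_y^\pm$ gives the last identity.

2. Since $\beta>0$, we may decrease $b$ so that $1-\beta/N<b<1$. By Lemma 3.1,

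$$H\ge t_0^2\big(2(2r_0)^p-2r_0^p\big)\ge2t_0^2r_0^p\qquad\text{on }S\times S. \tag{3.4}$$

Take a grid of cubes of side $h\le\eta/\sqrt N$. At most $C_0h^{-N}$ cubes meet $\Omega$. Let $S_1,\dots,S_m$ be those intersections of $S$ with a cube whose measure is at least $|S|h^N/(2C_0)$. They cover at least half of $S$, so $m\ge|S|h^{-N}/2$.

Let $G$ be the symmetric matrix of the form $\sigma\mapsto Q(\sum_i\sigma_i\chi_{S_i})$ on $\mathbb R^m$. By (2.1) and (3.4),

$$G_{ii}\ge c\,h^{2N-\beta}\ge c\,m^{-2+\beta/N},$$

with constants independent of $h$. Suppose that the subspaces $V_n$ exist. Their preimages in $\mathbb R^m$ satisfy the hypothesis of Lemma 3.4 for $G/C_1$. Therefore

$$m^{\,b-(1-\beta/N)}\le C\log^2(2m).$$

This is false for small $h$, because $m\to\infty$ as $h\to0$. $\square$

### 3.1. Existence of minimizers

**Proposition 3.6.** *Let Assumption 2.3 hold. For $\lambda\ge0$, every minimizer of $\mathcal F^v_\alpha+\lambda\mathcal M$ over $\overline X$ belongs to $X$. Moreover,*

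$$\inf_{\overline X}\mathcal F^v_\alpha=\inf_X\mathcal F^v_\alpha. \tag{3.5}$$

*Proof.* In case (C) there is nothing to prove. Otherwise, suppose that $\nu\notin X$ is a minimizer. Then $\mathcal D^v(\nu)<\infty$. For $\|\sigma\|_\infty\le1$ take $\nu^\pm$ from Proposition 3.5, and put $z:=A\bar\nu$ and $\zeta:=A(\sigma e)$. The norm of $\zeta$ is bounded independently of $\sigma$. We claim that

$$\mathcal D^v(\nu^+)+\mathcal D^v(\nu^-)-2\mathcal D^v(\nu)\le C\|\zeta\|^\theta, \tag{3.6}$$

with $C$ independent of $\sigma$.

In case (N) we have $\Psi(\nu^+,z)+\Psi(\nu^-,z)=2\mathcal D^v(\nu)$. In particular both terms are bounded. So (2.5) gives $\Psi(\nu^\pm,z\pm\zeta)\le\Psi(\nu^\pm,z)+C\|\zeta\|$, and (3.6) follows by addition.

In case (L) we use, for $u,h\in\mathbb R^{M'}$,

$$|u+h|^q+|u-h|^q-2|u|^q\le\begin{cases}2|h|^q,&1\le q\le2,\\ C(|u|+|h|)^{q-2}|h|^2,&q>2.\end{cases}$$

The first bound follows from the parallelogram law and the concavity and subadditivity of $t\mapsto t^{q/2}$. The second follows from Taylor's formula. We integrate with $u=z(x)-v(x)$ and $h=\zeta(x)$, using Hölder's inequality if $q>2$. This proves (3.6).

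Since $\mathcal M$ is affine and $\nu$ is a minimizer, (3.6) implies

$$2\alpha\,Q(\sigma)\le C\|A(\sigma e)\|^\theta\qquad\text{for }\|\sigma\|_\infty\le1.$$

By (2.4) there are subspaces $W_n\subseteq L^\infty(\Omega,\mathbb R^M)$ of codimension less than $n$ on which $\|Ag\|\le Cn^{-\gamma}\|g\|_\infty$. The space $V_n:=\{\sigma:\sigma e\in W_n\}$ has codimension less than $n$, and $Q\le Cn^{-\theta\gamma}$ on its unit ball. By homogeneity, $Q(\sigma)\le Cn^{-\theta\gamma}\|\sigma\|_\infty^2$ on $V_n$. This contradicts Proposition 3.5.

To prove (3.5), let $\lambda>0$. By Lemma 3.2, $\mathcal F^v_\alpha+\lambda\mathcal M$ has a minimizer over $\overline X$, and we have just shown that it lies in $X$. Hence $\inf_X\mathcal F^v_\alpha\le\mathcal F^v_\alpha(\nu)+\lambda\mathcal M(\nu)$ for every $\nu\in\overline X$. Now let $\lambda\to0$. $\square$

**Theorem 3.7.** *Let Assumption 2.3 hold. Then $\mathcal F^v_\alpha$ attains its minimum on $X$ for every $\alpha>0$. Every minimizing sequence has a subsequence which converges strongly in $X$ to a minimizer.*

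*Proof.* The functional $\mathcal M+\mathcal R$ is bounded on a minimizing sequence $(w_n)$. By Lemma 3.2 and (3.5), a subsequence converges narrowly to a minimizer over $\overline X$. By Proposition 3.6 with $\lambda=0$, this minimizer is a function $w\in X$. So $w_n\to w$ in measure by (Y3).

Both $\mathcal D^v$ and $\alpha\mathcal R$ are lower semicontinuous along the subsequence, and their sum converges to its value at $w$. Hence $\mathcal R(w_n)\to\mathcal R(w)$, and Lemma 3.3 applies. $\square$

We verify Assumption 2.3 for three imaging problems.

**Example 3.8 (Denoising and inpainting).** Let $\Omega$ be connected, $\Sigma\subseteq\Omega$, $(K',d')=(K,d)$, $F(w)=w|_\Sigma$ and $d(v^0,a_0)\in L^q(\Sigma)$. Then (C) holds, or (N) holds with $A=0$. Constant functions have finite energy.

Cover $\Omega$ by finitely many nonempty open subsets $U_i$ of diameter at most $\eta/2$. If $U_i$ meets $U_j$, then $\int_{U_i\times U_j}|w(x)-w(y)|^p\le\mathcal R(w)/\tau$. Chaining these estimates gives $\|w-w_\Omega\|_p^p\le C\mathcal R(w)$, where $w_\Omega$ is the mean of $w$. On a sublevel set the fidelity term bounds $\|w\|_{L^1(\Sigma)}$, and hence $w_\Omega$ is bounded. So Assumption 2.3 holds for every $K$ and all $p,q,s,k,l$.

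**Example 3.9 (Deblurring).** Let $K$ be compact, $\Sigma=\Omega$ and $Aw(x)=\int_\Omega\varphi(x-y)w(y)\,dy$ with $\varphi\in C^\infty(\mathbb R^N)$. Take for $Z$ the continuous functions on a closed cube containing $\Omega$.

Requiring all derivatives of $Ag$ of order less than $j$ to vanish on a grid of width $h$ imposes $O(h^{-N})$ linear conditions. It gives $\|Ag\|_\infty\le Ch^j\|g\|_\infty$. Hence $c_n(A)=O(n^{-j/N})$ for every $j$.

Let $F(w)(x)=f(w(x),Aw(x))$, where $f$ is continuous and uniformly $d'$-Lipschitz in its second argument, and let $v^0\in F(X)$. Then Assumption 2.3 again holds for all parameters.

**Example 3.10 (Tomography).** Extension by zero embeds $L^2(\Omega)$ compactly into $H^{-t}(\mathbb R^N)$, $t>0$, with singular values $O(n^{-t/N})$. This follows by duality from the $O(h^t)$ approximation of $H^t$ functions by piecewise polynomials.

Let $K$ be compact, let $q=2$ with Euclidean fidelity, and let $v^0\in L^2$. Let $F=A$ be linear with $\|Aw\|_{L^2}\le C\|w\|_{H^{-t}}$. Then Assumption 2.3 holds whenever

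$$\beta>N-2t.$$

For $N\ge2$ the componentwise Radon transform satisfies

$$c\|w\|_{H^{-(N-1)/2}}\le\|Aw\|_{L^2}\le C\|w\|_{H^{-(N-1)/2}},\qquad w\in L^2(\Omega,\mathbb R^M), \tag{3.7}$$

see [14, Theorem II.5.1]. Its data domain $(0,R)\times\mathbb S^{N-1}$ is identified with a ball by the measure preserving map $(u,\xi)\mapsto(Nu)^{1/N}\xi$. The condition becomes $\beta>1$. The planar ray transform of vector fields in [13] obeys the same upper bound, so it is covered too.

## 4. Stability and Convergence

The comparison arguments in this section follow [4, 18]. Compactness now comes from the results of Section 3.

**Theorem 4.1.** *Let Assumption 2.3 hold. Let $\alpha_n\to\alpha>0$ and $[\![v_n,v]\!]\to0$, and let $w_n\in X$ satisfy $\mathcal F^{v_n}_{\alpha_n}(w_n)-\inf_X\mathcal F^{v_n}_{\alpha_n}\to0$. Then every subsequence of $(w_n)$ has a further subsequence which converges strongly in $X$ to a minimizer of $\mathcal F^v_\alpha$.*

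*Proof.* Let $w$ minimize $\mathcal F^v_\alpha$. By (2.5),

$$\limsup\mathcal F^{v_n}_{\alpha_n}(w_n)\le\lim\mathcal F^{v_n}_{\alpha_n}(w)=\mathcal F^v_\alpha(w).$$

So $\mathcal R(w_n)$ and $\mathcal D^{v_n}(w_n)$ are eventually bounded. Using (2.5) again, we get $\mathcal F^v_\alpha(w_n)-\mathcal F^{v_n}_{\alpha_n}(w_n)\to0$. Thus $(w_n)$ is a minimizing sequence for $\mathcal F^v_\alpha$, and Theorem 3.7 applies. $\square$

**Definition 4.2.** A *generalized solution* is an element $\nu\in\overline X$ with $\mathcal D^{v^0}(\nu)=0$. A *solution* is a function $w\in X$ with $F(w)=v^0$. A solution is *$\mathcal R$-minimizing* if no solution has a smaller value of $\mathcal R$.

For the rest of this section let $\alpha_n>0$ and

$$[\![v_n,v^0]\!]\le\delta_n,\qquad\alpha_n\to0,\qquad\delta_n^q/\alpha_n\to0. \tag{4.1}$$

**Theorem 4.3.** *Let Assumption 2.3 and (4.1) hold, let a solution $w^\dagger$ exist, and let $w_n$ minimize $\mathcal F^{v_n}_{\alpha_n}$. Then a subsequence converges narrowly to a generalized solution $\nu$ which minimizes $\mathcal R$ among all generalized solutions. Along it, $\mathcal R(w_n)\to\mathcal R(\nu)$.*

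*In each of the following cases, $\nu$ is an $\mathcal R$-minimizing solution and the convergence is strong in $X$:*

* *(a) $\beta\ge N$;*
* *(b) $A$ has finite rank, which includes all pointwise operators;*
* *(c) (L) holds, $A$ is injective, and $K$ is contained in a Euclidean sphere;*
* *(d) (L) holds, $A$ is injective, $d$ is Euclidean and $p>1$.*

*In these cases the whole sequence converges if the $\mathcal R$-minimizing solution is unique.*

Case (c) covers $\mathbb S^{M-1}$ and $SO(3)$ with their geodesic metrics.

*Proof.* For every generalized solution $\tilde\nu$, (3.5) and (2.5) give

$$\mathcal D^{v_n}(w_n)+\alpha_n\mathcal R(w_n)\le\mathcal F^{v_n}_{\alpha_n}(\tilde\nu)\le\delta_n^q+\alpha_n\mathcal R(\tilde\nu).$$

Hence $\mathcal D^{v^0}(w_n)\to0$ and $\limsup\mathcal R(w_n)\le\mathcal R(\tilde\nu)$. In particular, $(w_n)$ is bounded in $L^p$. Lemma 3.2 now proves the first assertion. By (Y3) and Lemma 3.3, it remains to show $\nu\in X$ in the four cases.

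(a) This is Lemma 3.1.

(b) Suppose $\nu\notin X$, and take $e$ and $Q$ from Proposition 3.5. The space $V:=\{\sigma:A(\sigma e)=0\}$ has finite codimension. For $\sigma$ in its unit ball,

$$\mathcal D^{v^0}(\nu^+)+\mathcal D^{v^0}(\nu^-)=2\mathcal D^{v^0}(\nu)=0.$$

So $\nu^\pm$ are generalized solutions, and the minimality of $\nu$ gives $Q\le0$ on $V$. Take $V_n=V$ for $n>\operatorname{codim}V$, and $V_n=L^\infty(\Omega)$ for the finitely many other $n$. This contradicts Proposition 3.5.

(c) Injectivity gives $\bar\nu=w^\dagger$. If $K\subseteq\{a:|a-a_*|=R\}$, then for almost every $x$

$$\int|a-\bar\nu(x)|^2\,d\nu_x(a)=R^2-|w^\dagger(x)-a_*|^2=0.$$

(d) Again $\bar\nu=w^\dagger$. Jensen's inequality gives $\int|a-a'|^p\,d(\nu_x\otimes\nu_y)\ge|w^\dagger(x)-w^\dagger(y)|^p$. The inequality is strict whenever $\nu_x$ is not a Dirac mass. Since $\mathcal R(\nu)\le\mathcal R(w^\dagger)<\infty$, this can happen only for $x$ in a null set.

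The last assertion follows by applying the result to every subsequence. $\square$

Some restriction such as (a)–(d) is necessary, see Example 5.3. None is needed if the mollifier shrinks. Let $l=1$ and $\rho_\varepsilon:=\varepsilon^{-N}\rho(\cdot/\varepsilon)$. Define $\mathcal E_\varepsilon$ like $\mathcal R$, but with the kernel

$$\varepsilon^{\beta-p}|z|^{-\beta}\rho_\varepsilon(z)=\varepsilon^{-N-p}J(z/\varepsilon),$$

and put $\mathcal E_0:=\sup_{\varepsilon>0}\mathcal E_\varepsilon$. For the functionals of [3] the factor $\varepsilon^{\beta-p}$ equals one.

On convex domains $\mathcal E_0=\lim_{\varepsilon\to0}\mathcal E_\varepsilon$, by (4.4) below applied to a constant sequence. Thus $\mathcal E_0$ is an energy of Korevaar–Schoen type [11]. Compactness and lower bounds in such limits are known [3, 7, 12], and we include the short arguments that we need.

**Theorem 4.4.** *Let Assumption 2.3 and (4.1) hold, with $l=1$ and $\Omega$ convex. Suppose that there is a solution with finite $\mathcal E_0$. Let $\varepsilon_n\in(0,1]$ tend to zero, at any rate. Then $\mathcal D^{v_n}+\alpha_n\mathcal E_{\varepsilon_n}$ has a minimizer $w_n\in X$. Every sequence of such minimizers has a subsequence with*

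$$\int_\Omega d(w_n,w)^p\,dx\to0,\qquad\mathcal E_{\varepsilon_n}(w_n)\to\mathcal E_0(w),$$

*where $w$ is a solution which minimizes $\mathcal E_0$ among all solutions.*

*Proof.* For a function $u$ let $\omega(h):=\|d(u(\cdot+h),u)\|_{L^p(\Omega\cap(\Omega-h))}$. Then $\mathcal E_\varepsilon(u)=\varepsilon^{-p}\int J(z)\,\omega(\varepsilon z)^p\,dz$. Convexity of $\Omega$ and the triangle inequality give $\omega(mh)\le m\,\omega(h)$ for $m\in\mathbb N$. Hence

$$\mathcal E_{m\varepsilon}(u)\le\mathcal E_\varepsilon(u). \tag{4.2}$$

Let $\mathcal R_*$ be the double integral with kernel $|z|^{-\beta}$. Fix $T\ge1$ with $\operatorname{diam}\Omega\le\eta T$. For $\varepsilon\le1$ choose $m$ with $m\varepsilon\in[T,2T]$. Then (2.1), (4.2) and the boundedness of $\rho$ give

$$c\,\mathcal R_*(u)\le\mathcal E_\varepsilon(u)\le C_\varepsilon\mathcal R_*(u), \tag{4.3}$$

with $c$ independent of $\varepsilon$. As $\mathcal R=\mathcal E_1$, neither $X$ nor Assumption 2.3 changes when $\mathcal R$ is replaced by $\mathcal E_\varepsilon$. So the minimizers exist by Theorem 3.7.

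Let $E$ be the infimum of $\mathcal E_0$ over all solutions. Comparison with solutions gives $\mathcal D^{v^0}(w_n)\to0$ and $\limsup\mathcal E_{\varepsilon_n}(w_n)\le E$. By (4.3), $\mathcal R_*(w_n)$ and $\mathcal R(w_n)$ are bounded, and so $(w_n)$ is bounded in $L^p$. By Lemma 3.2, a subsequence converges narrowly to a generalized solution $\nu$.

Fix $t>0$ and let $t_n:=\lceil t/\varepsilon_n\rceil\varepsilon_n$. Then $t_n^{\beta-p}\rho_{t_n}\to t^{\beta-p}\rho_t$ uniformly. The bound on $\mathcal R_*(w_n)$ and (4.2) give

$$\mathcal E_t(w_n)=\mathcal E_{t_n}(w_n)+o(1)\le\mathcal E_{\varepsilon_n}(w_n)+o(1). \tag{4.4}$$

By lower semicontinuity, $\mathcal E_t(\nu)\le\liminf\mathcal E_{\varepsilon_n}(w_n)\le E$ for all $t$. If $\nu$ were not a function, (3.1) would give

$$\mathcal E_t(\nu)\ge c\,t^{-p}\int J(z)\,|S\cap(S+tz)|\,dz\to\infty\qquad(t\to0).$$

So $\nu$ is a solution $w$, and

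$$E\le\mathcal E_0(w)\le\liminf\mathcal E_{\varepsilon_n}(w_n)\le\limsup\mathcal E_{\varepsilon_n}(w_n)\le E.$$

Finally, $w_n\to w$ in measure, and $g_n=d(w_n,a_0)$ is bounded in $L^p$ by (3.2). For $t\le1$ let $g_n^t(x)$ be the mean of $g_n$ over $\Omega\cap B_{\eta t}(x)$. This set has measure at least $ct^N$ by convexity. For fixed $t$ the functions $g_n^t$ are uniformly bounded. Jensen's inequality, (2.1) and (4.4) give

$$\limsup_n\|g_n-g_n^t\|_p^p\le Ct^p\limsup_n\mathcal E_t(w_n)\le Ct^pE.$$

Thus $(g_n^p)$ is uniformly integrable, and Vitali's theorem finishes the proof. $\square$

## 5. Discussion of the Results

### 5.1. Sharpness of the hypotheses

**Theorem 5.1.** *Let $\beta<N$ and let $d$ be Euclidean. Let either $K=\{-1,1\}$ with $p$ arbitrary, or $K=\mathbb S^{M-1}$ with $p=2$.*

1. *For every $q$ and each of the cases (N) and (L), there are $F$ and $v=v^0$ such that $\mathcal F^v_\alpha$ has no minimizer for any sufficiently small $\alpha$. They satisfy Assumption 2.3, except that $\theta\gamma=1-\beta/N$ in (2.4).*
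2. *Let $q=2$ with Euclidean fidelity, and let $F=A$ be linear with $c\|w\|_{H^{-t}}\le\|Aw\|_{L^2}\le C\|w\|_{H^{-t}}$ for some $t>0$. If $\beta\le N-2t$ and $v=0$, then $\mathcal F^v_\alpha$ has no minimizer for any sufficiently small $\alpha$.*

*Proof.* For both targets, $d(a,a')^p=2^{p-1}(1-a\cdot a')$. Hence

$$\mathcal R(w)=R_0-P(w),\qquad P(w):=2^{p-1}\int_{\Omega\times\Omega}J(x-y)\,w(x)\cdot w(y)\,d(x,y),$$

with a finite constant $R_0$. If $l=0$, we multiply $J$ by a smooth cutoff which equals one on $\Omega-\Omega$. For either value of $l$, the Fourier transform $\hat J$ is then the convolution of $c|\xi|^{\beta-N}$ with a Schwartz function. So $|\hat J(\xi)|\le C(1+|\xi|)^{\beta-N}$, and

$$|P(w)|\le C\|w\|^2_{H^{-(N-\beta)/2}}.$$

In part 1 put $t:=(N-\beta)/\theta$. In part 2 put $\theta:=2$. In both parts $t\theta\le N-\beta$. Hölder's inequality on the Fourier side and $\|w\|_2^2=|\Omega|$ give

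$$|P(w)|\le C\|w\|_{H^{-t}}^\theta\|w\|_2^{2-\theta}\le C\|w\|^\theta_{H^{-t}}\qquad\text{for }w\in X. \tag{5.1}$$

For part 1, let $B:L^2(\Omega,\mathbb R^M)\to H^{-t}(\mathbb R^N,\mathbb R^M)$ be the embedding. By Example 3.10, $c_n(B)\le Cn^{-\gamma}$ with $\gamma=t/N$, that is, $\theta\gamma=1-\beta/N$. Let $U$ map an orthonormal basis of $H^{-t}$ to a Rademacher sequence on $\Sigma$. By Khintchine's inequality, $\|Uz\|_{L^q}$ and $\|Uz\|_{L^2}$ are comparable to $\|z\|$. With Euclidean $d'$ we choose:

* in case (N): $A=B$, $K'=\mathbb R$, $f_z\equiv1+\|z\|$ and $v=0$;
* in case (L) with $q\le2$: $A=UB$ and $v=0$;
* in case (L) with $q>2$: $A=(UB,0)$ and $v=(0,1)$.

In the last case we use $(1+u^2)^{q/2}\ge1+u^2$. In all three cases, and in part 2, there is a constant $D_0$ such that

$$\mathcal D^v(w)\ge D_0+c\|w\|_{H^{-t}}^\theta,\qquad\text{and}\qquad\mathcal D^v(w)\to D_0\ \text{ as }\|w\|_{H^{-t}}\to0.$$

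No element of $X$ is zero. So for small $\alpha$, (5.1) gives $\mathcal F^v_\alpha>D_0+\alpha R_0$ on $X$.

On the other hand, the functions $w_n(x)=\operatorname{sign}(\sin nx_1)\,a_0$ belong to $X$. They tend to zero weakly in $L^2$, hence in the norm of $H^{-t}$. Therefore $\mathcal F^v_\alpha(w_n)\to D_0+\alpha R_0$, and the infimum is not attained. $\square$

**Corollary 5.2.** *Let $N\ge2$, and let $F$ be the Radon transform with Euclidean fidelity and $q=2$. Minimizers exist for all compact targets $(K,d)$, all data in $L^2$ and all $\alpha>0$ if and only if $k+ps>1$. For the functionals of [3] this condition reads $p>1$.*

*Proof.* Combine Theorem 3.7, Example 3.10, (3.7) and part 2 of Theorem 5.1. $\square$

The limit in Theorem 4.3 need not be a function.

**Example 5.3.** Let $K=\{-1,0,1\}$ with $d(-1,1)=2$ and $d(0,\pm1)=L\ge1$. Let $A$ be injective and satisfy (L), for instance the Radon transform with $1<\beta<N$. Let $w^\dagger=\chi_E$ for a ball $E\Subset\Omega$, and let $v^0=Aw^\dagger$. Then $w^\dagger$ is the only solution, and $\mathcal R(w^\dagger)=cL^p$ with $c>0$ independent of $L$.

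The Young measure equal to $\delta_1$ on $E$ and to $\frac12(\delta_{-1}+\delta_1)$ elsewhere is a generalized solution. Its energy does not depend on $L$. For large $L$ it follows that $\limsup\mathcal R(w_n)<\mathcal R(w^\dagger)$ in Theorem 4.3. By Fatou's lemma, no subsequence of $(w_n)$ converges in measure to $w^\dagger$.

### 5.2. Relation to the compactness assumption

Let $\Omega$ have a Lipschitz boundary. As in [4], let $W=W^{s,p}$ with the weak topology if $p>1$, and $W=BV$ with the weak* topology if $p=s=1$. Assumption 3.2 of [4] requires that $F:W(\Omega,K)\to L^q(\Sigma,K')$ be sequentially continuous, and that $\mathcal F^{v^0}_\alpha\not\equiv\infty$ have sequentially precompact sublevel sets in $W$.

The value $k=N$ is allowed in [4] only with $s<1$. In that case their assumption implies ours, in case (C). Indeed, the sequences in (C) are bounded in $W^{s,p}$ and therefore converge weakly, and weakly sequentially precompact sets are bounded. For the other values of $k$ we have the following.

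**Proposition 5.4.** *Let $k<N$, let $d'$ be equivalent to the Euclidean distance, and let $K$ contain a non-constant $d$-Lipschitz curve. Let $F:W(\Omega,K)\to L^q(\Sigma,K')$ be sequentially continuous and $v^0\in L^q(\Sigma,K')$. Then some sublevel set of $\mathcal F^{v^0}_\alpha$ is unbounded in $W$.*

*Proof.* Parametrize the curve $\phi$ so that it has a derivative $\phi'(0)\neq0$ at the interior parameter $0$. For $R>0$ and large $n$ put $w_n(x):=\phi(Rn^{-s}\sin nx_1)$. Then

$$d(w_n(x),w_n(y))\le CR\min\{n^{-s},n^{1-s}|x-y|\}\le CR|x-y|^s.$$

The first bound shows that $(w_n)$ is bounded in $W$. It converges uniformly to the constant $\phi(0)$, hence also in the topology of $W$. Since $|z|^{-k}$ is locally integrable, dominated convergence gives $\mathcal R(w_n)\to0$. So $\mathcal F^{v^0}_\alpha(w_n)$ tends to $\mathcal F^{v^0}_\alpha(\phi(0))$, which is finite and independent of $R$.

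Let $U\Subset\Omega$ be a ball and $h=(\pi/n,0,\dots,0)$. Uniformly in $x\in U$,

$$w_n(x+h)-w_n(x)=-2Rn^{-s}\sin(nx_1)\,\phi'(0)+o(n^{-s}).$$

The translation estimate $\|u(\cdot+h)-u\|_{L^p(U)}\le C|h|^s\|u\|_W$ gives $\liminf\|w_n\|_W\ge cR$, with $c$ independent of $R$. As $R$ is arbitrary, the claim follows. $\square$

**Remark 5.5.** For $\beta<N$ one cannot keep $W$ as the admissible set. Take $K=\mathbb R$, Euclidean metrics, $p=q=2$ and $F$ the identity. Then $\mathcal R(w)=\langle Tw,w\rangle$ with $T$ bounded and positive semidefinite on $L^2$. The unique minimizer is $(I+\alpha T)^{-1}v$, and this can be any element of $L^2$. If it does not lie in the dense subspace $W$, the infimum over $W$ is not attained.

### 5.3. Conclusion

An integrable kernel gives no compactness of sublevel sets, but it still forces minimizing sequences to be precompact under (2.4). The exponent in this condition is optimal for the class of all targets. We have not determined what happens for individual targets at and below the threshold, or whether $c_n(A)^\theta=o(n^{\beta/N-1})$ always suffices. Theorem 4.4 is proved only for convex domains.
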